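\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newcommand{\carre}{\hfill$\blacksquare$}

\begin{document}

\title{\LARGE\bf Stabilizability and Detectability of Linearized
Mixed Traffic Systems from a Single Triangular Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the linearized model of a single-lane platoon with one
connected and automated vehicle (CAV) and any number of heterogeneous
human-driven vehicles (HDVs), each with positive spacing and damping gains.
The CAV has one input on a ring-road, and it leads the platoon with two
inputs on an open-road. Mousavi, Bahrami, and Kouvelas showed that this
system is stabilizable, and that it is detectable from the states of the
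CAV. On the ring-road, stabilizability is meant up to the conserved sum of
the spacings. We give one short proof of all these statements. If the
velocity of the CAV is listed first and its spacing last, then the system
matrix is block triangular, even on the ring-road. Its diagonal blocks show
at once which feedback and which output injection to use. No eigenvector
recursion or transfer function is needed.
\end{abstract}

\section{Introduction}

Human drivers on a circular track can produce stop-and-go waves without any
bottleneck \cite{sugiyama}, and a single automated vehicle can damp these
waves \cite{stern}. This raises a basic question about the linearized
dynamics: does one CAV suffice to stabilize a platoon, however many HDVs it
contains and however much they differ? We first recall the known answers,
and then describe a shorter route to them.

\subsection{Literature Review}

For identical HDVs on a ring-road, stabilization by one CAV was studied in
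\cite{cui}, and stabilizability was proved in \cite{zheng} by
block-circulant diagonalization. Heterogeneous HDVs were treated in
\cite{wang} through the Popov--Belevitch--Hautus (PBH) test, under an
algebraic condition on the parameters. Both \cite{zheng} and \cite{wang}
identify the conserved sum of the spacings. Both also use the invariance of
uncontrollable modes under feedback, with a feedback that makes the CAV
imitate a human driver. For identical HDVs on an open-road, the system matrix
is written in block triangular form in \cite{lcc}, and controllability is
analyzed by the PBH test. These three papers also determine which stable
modes are controllable, a finer question that we do not address.

Mousavi, Bahrami, and Kouvelas \cite{mbk} removed the algebraic condition.
Their main structural result, \cite[Theorem~1]{mbk}, is stabilizability on
both roads for all positive parameters, and \cite[Theorem~2]{mbk} is the
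companion result on detectability. Their proof of stabilizability computes
the left kernel for each road and then carries a left eigenvector around the
platoon through a product of $2\times2$ resolvents. Detectability takes two
further eigenvector arguments.

The feedback used below is not new. On the ring-road it is proportional
cruise control. Speed controllers of this kind are studied for identical
drivers in \cite{hayat} and, through transfer functions and with delays, in
\cite{molnar}; see also \cite{delle}. Moreover, the eigenvalues of a ring of
car-following vehicles are known to solve an equation $\prod_jT_j(\lambda)=1$
in the vehicles' transfer functions; see \cite{cui} and, for heterogeneous
drivers, \cite[Eq.~(11)]{taha}. The ring-road case $a=0$ of our
Lemma~\ref{lem} is what that equation becomes if one clears denominators and
lets the CAV ignore the vehicle ahead.

\subsection{Contributions}

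The contribution is a proof. We observe that no equation of the model
involves the spacing of the CAV on its right-hand side, and that the velocity
of the CAV depends only on the input. Hence the ring can be cut between these
two states by reordering the coordinates. This has the following benefits.

\begin{itemize}
\item Theorems~1 and~2 of \cite{mbk} follow, for both roads, from one
triangular form. It replaces the five auxiliary statements and the two
eigenvector recursions used for them in \cite{mbk}. The cyclic
characteristic equation is not needed either.
\item All eigenvalues are obtained together, with their algebraic
multiplicities. The origin needs no separate kernel computation.
\item The gains are explicit, and they do not depend on the parameters of
the HDVs.
\end{itemize}

The $H_\infty$ designs of \cite{mbk}, including its Theorem~3, are a separate
matter and are not reproved here.

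\subsection{Outline}

Section~II gives the model and the definitions. Section~III contains the
proof, and Section~IV describes the resulting closed loop. Section~V
concludes the note.

\section{Preliminaries}

We write $e_j$ for the $j$-th standard basis vector. A polynomial is
\emph{Hurwitz} if all its roots have negative real part, and a matrix is
Hurwitz if its characteristic polynomial is. Eigenvalues are always counted
with algebraic multiplicity.

\subsection{Modeling a Mixed Traffic System}

The model is that of \cite{mbk}. There are $n\ge2$ vehicles, and vehicle $1$
is the CAV. Let $s_i$ and $v_i$ be the deviations of the spacing and the
velocity of vehicle $i$ from equilibrium, and put $x_i=[s_i\;\;v_i]^T$. For
$i=2,\ldots,n$, the linearized HDV dynamics are
\begin{equation}
\dot x_i=A_ix_i+\begin{bmatrix}1\\ \beta_{i3}\end{bmatrix}v_{i-1},
\qquad
A_i=\begin{bmatrix}0&-1\\ \beta_{i1}&-\beta_{i2}\end{bmatrix}.
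\label{hdv}
\end{equation}
Throughout, we assume that
\begin{equation}
\beta_{i1}>0,\qquad \beta_{i2}>0,\qquad i=2,\ldots,n.
\label{pos}
\end{equation}
The further assumption $\beta_{i3}>0$ of \cite{mbk} will not be used. The CAV
obeys
\begin{align}
\text{ring-road:}\quad&\dot s_1=v_n-v_1,&&\dot v_1=u,\label{ring}\\
\text{open-road:}\quad&\dot s_1=u_1-v_1,&&\dot v_1=u_2.\label{open}
\end{align}
With $x=[x_1^T\;\cdots\;x_n^T]^T\in\mathbb{R}^{2n}$, these equations define
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx,
\label{sys}
\end{equation}
where $B=e_2$ on the ring-road and $B=[e_1\;\;e_2]$ on the open-road. The
output consists of $s_1$ and $v_1$, possibly followed by the states of some
HDVs. Thus, the first two rows of $C$ are $e_1^T$ and $e_2^T$.

\subsection{Problem Formulation}

Let $\mathcal{R}$ be the controllable subspace, spanned by the columns of
$A^kB$ for $k\ge0$. The \emph{uncontrollable eigenvalues} of $(A,B)$ are the
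eigenvalues of the map $A_u$ that $A$ induces on
$\mathbb{R}^{2n}/\mathcal{R}$. The \emph{unobservable eigenvalues} of $(A,C)$
are the uncontrollable eigenvalues of $(A^T,C^T)$.

The problem is to show that the uncontrollable modes are stable
(\emph{stabilizability}) and that the unobservable modes are stable
(\emph{detectability}). As in \cite{zheng,wang,mbk}, a constant mode counts
as stable for stabilizability on the ring-road, since no input can change the
length of the road. In the other three cases we prove asymptotic stability.
We use only the following textbook fact (see, e.g., \cite{sontag}).

\begin{fact}\label{fact}
For any $K$, the uncontrollable eigenvalues of $(A,B)$ are among the
eigenvalues of $A-BK$, multiplicities included. For any $L$, the same holds
for the unobservable eigenvalues of $(A,C)$ and the matrix $A-LC$.
\end{fact}

Indeed, $BK$ maps into $\mathcal{R}$, so $A-BK$ preserves $\mathcal{R}$ and
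induces $A_u$ on the quotient. The second claim follows by transposition.

\section{Stabilizability and Detectability}

For $a,b\in\mathbb{R}$, define
\begin{align*}
M(a,b)&=A-a\,e_1e_1^T-b\,e_2e_2^T,\\
q(\lambda)&=\prod_{i=2}^{n}\big(\lambda^2+\beta_{i2}\lambda+\beta_{i1}\big).
\end{align*}

\begin{lem}\label{lem}
Under (\ref{pos}), the polynomial $q$ is Hurwitz, and on both roads
\begin{equation}
\det\big(\lambda I-M(a,b)\big)=(\lambda+a)(\lambda+b)\,q(\lambda).
\label{key}
\end{equation}
\end{lem}

\emph{Proof:} Write $\dot x=M(a,b)x$ in the order
$v_1,x_2,\ldots,x_n,s_1$:
\begin{align*}
\dot v_1&=-b\,v_1,\\
\dot x_i&=A_ix_i+[1\;\;\beta_{i3}]^Tv_{i-1},\qquad i=2,\ldots,n,\\
\dot s_1&=-a\,s_1-v_1+\kappa v_n,
\end{align*}
where $\kappa=1$ on the ring-road and $\kappa=0$ on the open-road. Each line
involves only its own state and earlier ones. In this order, $M(a,b)$ is
therefore block lower triangular, with diagonal blocks
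$-b,A_2,\ldots,A_n,-a$. This gives (\ref{key}). By (\ref{pos}), the real
roots of $\lambda^2+\beta_{i2}\lambda+\beta_{i1}$ are negative, and its
nonreal roots have real part $-\beta_{i2}/2<0$.
\carre

\subsection{Stabilizability Analysis}

\begin{theo}\label{stab}
Under (\ref{pos}), the pair $(A,B)$ is stabilizable on both roads, in the
following precise sense.
\begin{enumerate}
\item On the open-road, every uncontrollable eigenvalue has negative real
part.
\item On the ring-road, the origin is an uncontrollable eigenvalue of
algebraic multiplicity one, and every other uncontrollable eigenvalue has
negative real part.
\end{enumerate}
\end{theo}

\emph{Proof:} Apply Fact~\ref{fact} with $K=B^T$. On the open-road,
$A-BB^T=M(1,1)$ has the Hurwitz characteristic polynomial
$(\lambda+1)^2q(\lambda)$. On the ring-road, $A-BB^T=M(0,1)$ has the
characteristic polynomial $\lambda(\lambda+1)q(\lambda)$, with a simple root
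at the origin and all other roots in the open left half-plane. The root at
the origin is uncontrollable, because $\sum_i\dot s_i=0$ for every input, by
(\ref{hdv}) and (\ref{ring}).
\carre

\subsection{Detectability Analysis}

\begin{theo}\label{det}
Under (\ref{pos}), on both roads, every unobservable eigenvalue of $(A,C)$
has negative real part. In particular, the system is detectable from $s_1$
and $v_1$ alone.
\end{theo}

\emph{Proof:} Take $L=[e_1\;\;e_2\;\;0\;\cdots\;0]$. Then $A-LC=M(1,1)$ is
Hurwitz, and Fact~\ref{fact} applies.
\carre

\begin{rem}
Theorems~\ref{stab} and~\ref{det} contain Theorems~1 and~2 of \cite{mbk},
together with its three statements about the eigenvalue at the origin. They
also settle two points that the argument written in \cite{mbk} leaves
implicit. First, that argument treats $\mathrm{Re}(\lambda)>0$ and
$\lambda=0$, but not the rest of the imaginary axis. Second, at the origin it
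computes the dimension of an eigenspace, which does not by itself exclude a
Jordan block. In \cite{wang}, such a block is excluded by a second kernel
computation. Here, both points are read off from (\ref{key}).
\end{rem}

\section{Controller Synthesis: A Static Feedback}

The feedback in the proof of Theorem~\ref{stab} is $u=-v_1$ on the ring-road
and $(u_1,u_2)=(-s_1,-v_1)$ on the open-road. It uses only the states of the
CAV, and it is the same for all $n$ and all parameters. The next statement is
not needed above. It expresses stabilizability in terms of trajectories.

\begin{cor}
Assume (\ref{pos}), and apply $u=-B^Tx$ to (\ref{sys}). On the open-road,
$x(t)\to0$ exponentially. On the ring-road, $x(t)\to\sigma e_1$
exponentially, where $\sigma=\sum_is_i(0)$.
\end{cor}

\emph{Proof:} The first claim holds because $M(1,1)$ is Hurwitz. On the
ring-road, $M(0,1)e_1=0$, and the hyperplane
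$\mathcal{H}=\{x:\sum_is_i=0\}$ is invariant and complementary to $e_1$. By
(\ref{key}), the restriction of $M(0,1)$ to $\mathcal{H}$ has the Hurwitz
characteristic polynomial $(\lambda+1)q(\lambda)$. Finally,
$x(t)-\sigma e_1$ is a closed-loop solution that starts in $\mathcal{H}$.
\carre

\begin{rem}
If the equilibrium spacings add up to the length of the ring, then
$\sigma=0$, and all deviations vanish. For $\sigma\neq0$, no controller can
achieve this. The rate and the size of the transient depend on the platoon,
and no claim is made about string stability or collision avoidance.
\end{rem}

\section{Conclusion}

For the linearized platoon with positive spacing and damping gains,
stabilizability and detectability have a common cause. Once the two states of
the CAV are separated, the system is a chain of individually stable drivers,
with one integrator at each end. Feedback stabilizes the first integrator on
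the ring-road and both on the open-road, and output injection stabilizes both
on either road. The integrator that remains on the ring-road corresponds to
the conserved sum of the spacings.

\end{document}
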